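\documentclass[3p,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{remark}{Remark}
\newdefinition{method}{Method}
\newdefinition{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}
\begin{frontmatter}
\title{Rotating relaxation iteration method and the optimal convergence factor for a class of two-by-two block linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W$ and $T$ be real symmetric positive semidefinite matrices with no common null vector. The single-step triangular splitting (SSTS) method for $(W+iT)u=b$ relaxes the real and imaginary parts of $u$ in turn. We let the direction of relaxation rotate in the complex plane, with the same number of real solves and matrix products. When the spectral angles of $(W,T)$ lie in a given finite union $E$ of intervals, we determine optimal parameters and the optimal convergence factor. Over matrices of unrestricted order, no deterministic algorithm based on products with $W,T$ and exact solves with their real linear combinations has a smaller worst-case asymptotic factor per solve. The new factor is always below the optimal SSTS factor for $E$. Unless $E$ is symmetric about its midpoint, it is also below the worst-case factors of the PGSOR, AGSOR and PRESB methods, even with Chebyshev or GMRES acceleration. For suitable $E$ the asymptotic number of solves is reduced by a factor arbitrarily close to two.
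\end{abstract}
\begin{keyword}
Two-by-two block system \sep Complex symmetric matrix \sep Optimal parameters \sep Green function \sep Lower bound
\MSC[2020] 65F10 \sep 65Y20 \sep 31A15
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{s1}
This paper concerns iterative methods for the system
\begin{equation}\label{sys}
\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}p\\q\end{bmatrix},
\qquad\text{equivalently}\qquad (W+iT)u=b,\quad u=x+iy,\quad b=p+iq .
\end{equation}
Throughout, $W,T\in\R^{n\times n}$ are symmetric positive semidefinite and $\operatorname{null}(W)\cap\operatorname{null}(T)=\{0\}$. All arithmetic and all inner solves are exact. For $\omega>0$, multiplication by $\omega-i$ turns \eqref{sys} into
\begin{equation}\label{scaled}
\tA u:=(\tW+i\tT)u=\widetilde b,\qquad \tW=\omega W+T,\quad \tT=\omega T-W,\quad \widetilde b=\widetilde p+i\widetilde q=(\omega-i)b .
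\end{equation}
The matrix $\tW$ is positive definite, so $S=\tW^{-1}\tT$ has real eigenvalues. Their smallest and largest moduli are denoted by $\mu_{\min}$ and $\mu_{\max}$.

Many methods reduce \eqref{sys} to real positive definite systems. One family applies a real solver to complex vectors. It contains the MHSS and PMHSS methods of Bai, Benzi and Chen \cite{MHSS,PMHSS} and the scale-splitting methods \cite{SCSP,DSS}. A second family treats $x$ and $y$ in turn. It contains the GSOR method and its preconditioned and accelerated versions PGSOR and AGSOR \cite{GSOR,PGSOR,AGSOR}, the SBTS and PSBTS methods \cite{SBTS,PSBTS}, and the following method of Wu and Li \cite{WuLi}.

\begin{method}[The SSTS iteration method]
Choose $\alpha,\omega>0$ and $x^{(0)},y^{(0)}\in\R^n$. For $k=0,1,\dots$, solve
\[
\begin{cases}
\tW x^{(k+1)}=\tT y^{(k)}+\widetilde p,\\
\alpha\tW y^{(k+1)}=(\alpha-1)\tW y^{(k)}-\tT x^{(k+1)}+\widetilde q .
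\end{cases}
\]
\end{method}

One such iteration takes two real solves, and \emph{all convergence factors below are per two real solves}. The main result of Wu and Li \cite[Theorem 3.6]{WuLi} gives the optimal $\alpha$ and $\omega$, together with the first of the factors
\begin{equation}\label{known}
\rho_{\rm SSTS}(\omega)=\frac{\mu_{\max}^2-\mu_{\min}^2}{2+\mu_{\max}^2+\mu_{\min}^2},\qquad
\rho_{\rm AG}(\omega)=\frac{\sqrt{1+\mu_{\max}^2}-\sqrt{1+\mu_{\min}^2}}{\sqrt{1+\mu_{\max}^2}+\sqrt{1+\mu_{\min}^2}} .
\end{equation}
The second, smaller factor is that of the AGSOR method of Edalatpour, Hezari and Salkuyeh \cite{AGSOR} applied to \eqref{scaled}. Replacing $\mu_{\min}$ by $0$ in it gives the PGSOR factor \cite{PGSOR}, which is at most $3-2\sqrt2$ for the best $\omega$. The PRESB preconditioner \cite{PRESB} gives the bound $1/3$ with extrapolation \cite{Liao} and $3-2\sqrt2$ with Chebyshev acceleration; see \cite{Liang}. The AGSOR method and the Krylov accelerations of these schemes are the strongest competitors known to us.

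In this work we replace the two directions $1$ and $i$ by a rotating direction, and call the result the rotating relaxation (RR) method. Write the generalized eigenvalues of $(W,T)$ as $\tan\theta_j$ with $\theta_j\in[0,\pi/2]$. We prove the following.
\begin{enumerate}
\item A stationary RR method with closed-form parameters has a smaller spectral radius than optimal SSTS and optimal AGSOR. This holds whenever, at the $\omega$ of \cite{WuLi}, $0<\mu_{\min}<\mu_{\max}$ and only one of $\pm\mu_{\min}$ is an eigenvalue of $S$ (Theorem \ref{Tstat}).
\item If the $\theta_j$ lie in a finite union $E$ of intervals, step-dependent parameters and one fixed $\omega$ give a factor $\rho_E^*$, expressed by a Green function (Theorem \ref{Tup}).
\item Over all such pairs of all orders, no deterministic algorithm using products with $W,T$ and solves with real combinations of $W,T$ has a smaller asymptotic factor. The combination may change at every solve, and products are not charged (Theorem \ref{Tlow}).
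\item If $E$ is not symmetric about its midpoint, then SSTS, PSBTS, PGSOR and AGSOR with any fixed $\omega$, and PRESB, have worst-case factors larger than $\rho_E^*$, with or without Krylov acceleration of the real system. For suitable $E$ they need almost twice as many solves (Theorem \ref{Tcomp}).
\end{enumerate}
If $E$ is a single interval, $\rho_E^*$ equals the PGSOR factor. In that case the new information is that no improvement is possible.

Several of our tools are borrowed. The description of polynomial convergence factors by Green functions is classical \cite{DTT}, and the choice of one repeated pole is studied in \cite{BR}. Expanding a resolvent in polynomials orthogonal on several intervals is the basis of the Akhiezer iteration of Ballew and Trogdon \cite{BT}. Lanczos methods for Hermitian matrices with an imaginary shift were developed by Freund \cite{Freund}, and removing one block of the right-hand side by a preliminary solve is standard for quasi-definite systems \cite{OA}. Our lower bound adapts the resisting oracle of Nemirovsky \cite{Nem} to matrix pencils. The recent lower bounds in \cite{DEM,CEMMU} allow randomization, but they count matrix--vector products and do not allow solves.

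Section \ref{s2} introduces the RR method, and Section \ref{s3} contains its convergence and optimality theory. Section \ref{s4} works out two examples, and Section \ref{s5} concludes.

\section{The RR iteration method}\label{s2}
Each half of an SSTS iteration takes the component of the residual along $1$ or $i$, solves with $\tW$, and corrects $u$ along the same direction. The same operation makes sense for any complex number of modulus one.

\begin{method}[The RR iteration method]
Choose $\omega>0$, real numbers $\alpha_k>0$, complex numbers $\zeta_k$ with $|\zeta_k|=1$, and $u^{(0)}\in\CC^n$. For $k=0,1,\dots$, with $r^{(k)}=\widetilde b-\tA u^{(k)}$, compute
\[
\begin{cases}
\tW v_k=\re\bigl(\overline{\zeta_k}\,r^{(k)}\bigr),\\
u^{(k+1)}=u^{(k)}+\alpha_k^{-1}\zeta_k v_k .
\end{cases}
\]
\end{method}

We have $r^{(k+1)}=r^{(k)}-\alpha_k^{-1}\zeta_k(\tW v_k+i\tT v_k)$, and $\tW v_k$ is already known. A step therefore needs one real solve and one real product with $\tT$, and no earlier iterates. Two steps correspond to one SSTS iteration. SSTS itself is the case in which $(\zeta_k,\alpha_k)$ alternates between $(1,1)$ and $(i,\alpha)$. PSBTS, PGSOR and AGSOR are also cases with $\zeta_k\in\{1,i\}$. The error $e^{(k)}=u-u^{(k)}$ satisfies
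\begin{equation}\label{err}
e^{(k+1)}=e^{(k)}-\alpha_k^{-1}\zeta_k\re\bigl(\overline{\zeta_k}(I+iS)e^{(k)}\bigr).
\end{equation}

Since $W+T$ is positive definite, there is a real nonsingular $Z$ with
\[
W=Z^{T}(\cos\Theta)Z,\qquad T=Z^{T}(\sin\Theta)Z,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_n),\quad \theta_j\in[0,\pi/2].
\]
We call the $\theta_j$ the \emph{angles} of the pair. We always write $\omega=\cot\phi$ with $0<\phi<\pi/2$, so that $S=Z^{-1}\tan(\Theta-\phi I)Z$. The optimal $\omega$ of \cite{WuLi} is $\omega_0=\cot\phi_0$, where $\phi_0=(\theta_{\min}+\theta_{\max})/2$. Errors are measured in the norm $\|v\|=(v^*(W+T)v)^{1/2}$, for which
\begin{equation}\label{calc}
\|f(S)v\|\le\max_{\mu\in\operatorname{sp}(S)}|f(\mu)|\,\|v\| .
\end{equation}

From now on $E\subset[0,\pi/2]$ is a finite union of closed intervals of positive length. Let $\mathcal C(E)$ be the class of all pairs $(W,T)$, of any order, whose angles lie in $E$. For such a pair,
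\[
\operatorname{sp}(S)\subset E_\omega:=\{\tan(\theta-\phi):\theta\in E\}.
\]

\section{Convergence discussion for the RR iteration method}\label{s3}
We begin with five lemmas. The first collects classical facts; $\|\cdot\|_K$ denotes the maximum modulus on $K$.

\begin{lemma}[{\cite[Chapters 3--5]{Ransford}}]\label{Lpot}
Let $K$ be a finite union of nondegenerate compact intervals of $\R$, or of nondegenerate closed arcs of a semicircle. Let $\nu_K$ be its equilibrium measure, a probability measure on $K$ without atoms, and put
$g_K(z)=\int\log|z-t|\,d\nu_K(t)-\log\capa K$.
\begin{itemize}
\item[(a)] The function $g_K$ is continuous on $\CC$, zero on $K$, and positive and harmonic off $K$. It is the Green function of the complement of $K$ with pole at $\infty$. Green functions are symmetric in their two arguments and invariant under M\"obius maps.
\item[(b)] If $\deg P\le k$, then $|P(z)|\le e^{kg_K(z)}\|P\|_K$. The Fekete polynomials $F_k$ of $K$, of degree $k$, satisfy $(\|F_k\|_K/|F_k(z)|)^{1/k}\to e^{-g_K(z)}$ for $z\notin K$.
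\item[(c)] For a nonconstant polynomial $P$, $g_{P^{-1}(K)}=(g_K\circ P)/\deg P$. For $s<t$ and $z\notin[s,\infty)$, with principal square roots,
\[
e^{-g_{[s,t]}(z)}=\left|\frac{\sqrt{t-z}-\sqrt{s-z}}{\sqrt{t-z}+\sqrt{s-z}}\right| .
\]
\end{itemize}
\end{lemma}

Let $\Gamma=\{e^{2i\theta}:\theta\in E\}$, and let $\nu$ be the measure $\nu_\Gamma$ written in the variable $\theta\in E$. For every $\phi\in\R$ define
\begin{equation}\label{rhoE}
\rho_E(\phi)=e^{-2g_\Gamma(-e^{2i\phi})}=(\capa\Gamma)^2\exp\Bigl(-2\int_E\log|2\cos(\theta-\phi)|\,d\nu(\theta)\Bigr).
\end{equation}

\begin{lemma}\label{Lrho}
For $0<\phi<\pi/2$ we have $\rho_E(\phi)=e^{-2g_{E_\omega}(i)}<1$. The equation
\begin{equation}\label{phistar}
\int_E\tan(\theta-\phi)\,d\nu(\theta)=0
\end{equation}
has exactly one root $\phi_*$ in $(0,\pi/2)$. The number $\rho_E^*:=\rho_E(\phi_*)$ is the minimum of $\rho_E$ over $\R$, and $\phi_*$ is the only minimizer in $(0,\pi/2)$.
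\end{lemma}
\begin{proof}
The map $\mu\mapsto e^{2i\phi}(1+i\mu)/(1-i\mu)$ sends $E_\omega$, $-i$, $\infty$ to $\Gamma$, $\infty$, $-e^{2i\phi}$. Lemma \ref{Lpot}(a) gives $g_\Gamma(-e^{2i\phi})=g_{E_\omega}(-i)=g_{E_\omega}(i)>0$.

For $\theta\in E$ we have $|\cos(\theta-\phi)|\le|\cos\phi|\cos\theta+|\sin\phi|\sin\theta$. So it suffices to minimize the continuous function $\rho_E$ over $[0,\pi/2]$. On the open interval, $(\log\rho_E)'$ is $-2$ times the integral in \eqref{phistar}. This integral is continuous and strictly decreasing in $\phi$. By monotone convergence it is positive near $0$ and negative near $\pi/2$. The claims follow.
\end{proof}

Let $\sigma$ be Lebesgue measure on $E_\omega$, normalized to mass one, and let $P_0=1,P_1,P_2,\dots$ be its real orthonormal polynomials. Put
\begin{equation}\label{dk}
d_k=\int\frac{P_k(\mu)}{1+i\mu}\,d\sigma(\mu),\qquad
D_k(\mu)=\frac1{1+i\mu}-\sum_{j<k}d_jP_j(\mu),\qquad t_k=\int|D_k|^2d\sigma .
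\end{equation}
Here $t_k>0$, because $1/(1+i\mu)$ is not a polynomial. The next identity is the reason why one real component of the residual suffices at each step.

\begin{lemma}\label{Lid}
For all $k\ge0$ and real $\mu$,
$\re\bigl(\overline{d_k}(1+i\mu)D_k(\mu)\bigr)=t_kP_k(\mu)$. In particular $d_k\ne0$.
\end{lemma}
\begin{proof}
The function $R_k=(1+i\mu)D_k$ is a polynomial of degree at most $k$. Since $D_k$ is orthogonal to all polynomials of degree less than $k$, $R_k$ is orthogonal to $P_0,\dots,P_{k-2}$. For $k\ge1$, write $\mu P_{k-1}=\beta_kP_k+(\text{lower terms})$ with $\beta_k$ real. Then $\int R_kP_{k-1}\,d\sigma=i\beta_kd_k$. Hence
\[
R_k=i\beta_kd_kP_{k-1}+\gamma_kP_k
\]
for some $\gamma_k\in\CC$, the first term being absent when $k=0$. It follows that $\re(\overline{d_k}R_k)=\re(\overline{d_k}\gamma_k)P_k$ on $\R$. Finally, $\overline{d_k}\gamma_k=\int\overline{D_k}R_k\,d\sigma=\int(1+i\mu)|D_k|^2d\sigma$ has real part $t_k$.
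\end{proof}

The last two lemmas serve the lower bound. Let $\mathcal F_k$ be the complex span of the functions $e^{i(k-2l)\theta}$, $0\le l\le k$, and let $\mathcal F_{-1}=\{0\}$. Multiplication by $\cos\theta$ or $\sin\theta$ maps $\mathcal F_{k-1}$ into $\mathcal F_k$.

\begin{lemma}\label{Lhard}
For each $m\ge1$ there is a finitely supported probability measure $\lambda$ on $E$ such that
\begin{equation}\label{hard}
\int\Bigl|e^{-i\theta}-\frac{N(\theta)}{Q(\theta)}\Bigr|^2d\lambda(\theta)\ge\frac12(\rho_E^*)^m
\end{equation}
for every $N\in\mathcal F_{m-1}$ and every $Q(\theta)=\prod_{j=1}^m2\cos(\theta-\phi_j)$, $\phi_j\in\R$, without zeros on the support of $\lambda$.
\end{lemma}
\begin{proof}
We first use $\nu$ in place of $\lambda$, with arbitrary real $\phi_j$. Put $V=Q-e^{i\theta}N\in\mathcal F_m$. Then $e^{im\theta}V$ is a polynomial of degree at most $m$ in $z=e^{2i\theta}$, with constant term $\prod_je^{i\phi_j}$. So there are $w_1,\dots,w_m\in\CC$ such that
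$|V|=\prod_j|1-\overline{w_j}z|=\prod_j|z-w_j|$ for $|z|=1$. Since $g_\Gamma\ge0$, we obtain $\int\log|V|\,d\nu\ge m\log\capa\Gamma$. Jensen's inequality, \eqref{rhoE} and Lemma \ref{Lrho} give
\begin{equation}\label{jensen}
\int\frac{|V|^2}{Q^2}\,d\nu\ge\exp\Bigl(2\int\log\frac{|V|}{|Q|}\,d\nu\Bigr)\ge\prod_{j=1}^m\rho_E(\phi_j)\ge(\rho_E^*)^m .
\end{equation}

Now take finitely supported probability measures $\lambda_l$ on $E$ that converge weakly to $\nu$. Suppose that for each $l$ some $N_l,Q_l$ violate \eqref{hard}, and put $V_l=Q_l-e^{i\theta}N_l$. As $|Q_l|\le2^m$, the integrals $\int|V_l|^2d\lambda_l$ are bounded. The Gram matrices of a basis of $\mathcal F_m$ with respect to $\lambda_l$ converge to the Gram matrix for $\nu$, which is positive definite. So the coefficients of $V_l$ are bounded.

Along a subsequence, $Q_l\to Q$ and $N_l\to N$ uniformly, where $Q$ is a product of the same form and $N\in\mathcal F_{m-1}$. For every $\epsilon>0$,
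\[
\int\frac{|V|^2}{Q^2+\epsilon}\,d\nu=\lim_l\int\frac{|V_l|^2}{Q_l^2+\epsilon}\,d\lambda_l\le\frac12(\rho_E^*)^m .
\]
Letting $\epsilon\to0$ contradicts \eqref{jensen}.
\end{proof}

\begin{lemma}\label{Lext}
Let $X,Y$ be subspaces of $\R^n$, and let $\Phi:X\to\R^n$ and $\Psi:Y\to\R^n$ be injective linear maps with $(\Psi y)^T\Phi x=y^Tx$ for $x\in X$, $y\in Y$. Then some real nonsingular $G$ satisfies $Gx=\Phi x$ on $X$ and $G^T\Psi y=y$ on $Y$.
\end{lemma}
\begin{proof}
Define surjections $\ell,\hat\ell$ from $\R^n$ onto the dual space of $Y$ by $\ell(v)(y)=y^Tv$ and $\hat\ell(v)(y)=(\Psi y)^Tv$. Then $\hat\ell\Phi=\ell$ on $X$. Write $X=X_0\oplus X_1$ with $X_0=X\cap\ker\ell$. On $\ker\ell$, let $G$ be an isomorphism onto $\ker\hat\ell$ that extends $\Phi|_{X_0}$. Choose complements $C\supset X_1$ of $\ker\ell$ and $\hat C\supset\Phi X_1$ of $\ker\hat\ell$, and put $G=(\hat\ell|_{\hat C})^{-1}\ell$ on $C$. Then $G$ is nonsingular, extends $\Phi$, and satisfies $\hat\ell G=\ell$, which is the second claim.
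\end{proof}

Our first theorem keeps the setting of \cite{WuLi}: one pair of matrices, a stationary iteration, and its spectral radius. The case $c=0$ gives $\psi=\pi/2$ and recovers AGSOR.

\begin{theorem}\label{Tstat}
Let $\omega>0$, $c\in\R$ and $0\le a_1<a_2$, and suppose that $a_1\le|\mu-c|\le a_2$ for all $\mu\in\operatorname{sp}(S)$. Using principal square roots, define $\rho\in(0,1)$, $\psi\in(0,\pi)$ and $\kappa>0$ by
\begin{equation}\label{stat}
\rho e^{2i\psi}=\frac{\sqrt{a_1^2-(i-c)^2}-\sqrt{a_2^2-(i-c)^2}}{\sqrt{a_1^2-(i-c)^2}+\sqrt{a_2^2-(i-c)^2}},\qquad
\kappa=\frac{4\rho}{(a_2^2-a_1^2)\sin^2\psi}.
\end{equation}
\begin{itemize}
\item[(i)] The roots $\tau_0,\tau_1$ of $\tau^2-(1-\rho^2+\kappa)\tau+\kappa=0$ are real and positive. Take $\zeta_k=e^{ik\psi}$, $\alpha_{2k}=1/\tau_0$ and $\alpha_{2k+1}=1/\tau_1$. Then $\overline{\zeta_{2k}}e^{(2k)}\mapsto\overline{\zeta_{2k+2}}e^{(2k+2)}$ is a real-linear map, independent of $k$, with spectral radius $\rho$.
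\item[(ii)] Suppose that at $\omega_0$ we have $0<\mu_{\min}<\mu_{\max}$ and that only one of $\pm\mu_{\min}$ is an eigenvalue of $S$. Then $\omega,c,a_1,a_2$ can be chosen so that
\[
\rho<\min_{\omega'>0}\rho_{\rm AG}(\omega')<\min_{\omega'>0}\rho_{\rm SSTS}(\omega').
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $w$ be the first quotient in \eqref{stat}, and put $\chi(\mu)=(2(\mu-c)^2-a_1^2-a_2^2)/(a_2^2-a_1^2)$. The two square roots are distinct. They are both positive or lie in the same open quadrant, so $0<|w|<1$. Also $w+1/w=2\chi(i)$ is negative or nonreal, so $w$ is not positive. Thus $\rho,\psi,\kappa$ are well defined. We have
\begin{align}
2\rho\chi(\mu)&=\kappa(1+\mu^2)\sin^2\psi-(1-\rho^2)\mu\sin2\psi+(1+\rho^2)\cos2\psi\label{tr1}\\
&=\bigl((1-\rho)\mu\sin\psi-(1+\rho)\cos\psi\bigr)^2+\bigl(\kappa-(1-\rho)^2\bigr)(1+\mu^2)\sin^2\psi-2\rho .\label{tr2}
\end{align}
Indeed, the two sides of \eqref{tr1} are real quadratics with the same leading coefficient and the same value $\rho(w+1/w)$ at $\mu=i$. Identity \eqref{tr2} follows by expansion.

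Since $\chi(c+a_1)=-1$, \eqref{tr2} forces $\kappa\le(1-\rho)^2$. Hence the discriminant $(1+\rho^2-\kappa)^2-4\rho^2$ of the equation for $\tau$ is nonnegative. Its roots have positive sum and product, and
\begin{equation}\label{vieta}
\tau_0\tau_1=\kappa,\qquad(1-\tau_0)(1-\tau_1)=\rho^2 .
\end{equation}
Consider the real and imaginary parts of $\overline{\zeta_k}e^{(k)}$ along a real eigenvector of $S$ with eigenvalue $\mu$. By \eqref{err}, a step with $\alpha_k=1/\tau_j$ multiplies them by
\[
M_j=\begin{bmatrix}\cos\psi&\sin\psi\\-\sin\psi&\cos\psi\end{bmatrix}\begin{bmatrix}1-\tau_j&\tau_j\mu\\0&1\end{bmatrix}.
\]
Multiplying out and using \eqref{vieta}, we find that $M_1M_0$ has determinant $\rho^2$ and that its trace is the right side of \eqref{tr1}. On $\operatorname{sp}(S)$ we have $|\chi|\le1$, so both eigenvalues of $M_1M_0$ have modulus $\rho$.

(ii) Both factors in \eqref{known} are increasing functions of $\max_j\cos(\theta_j-\phi)/\min_j\cos(\theta_j-\phi)$. For $\phi\ge\phi_0$ the denominator is $\cos(\theta_{\min}-\phi)$. Each ratio $\cos(\theta_j-\phi)/\cos(\theta_{\min}-\phi)$ has logarithmic derivative $\tan(\theta_j-\phi)-\tan(\theta_{\min}-\phi)\ge0$. The case $\phi\le\phi_0$ is symmetric. So both minima are attained at $\omega_0$. The second inequality now follows from
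\begin{equation}\label{double}
\rho_{\rm SSTS}=2\rho_{\rm AG}/(1+\rho_{\rm AG}^2).
\end{equation}

Take $\phi=\phi_0+t$. The eigenvalues $\mu_j(t)=\tan(\theta_j-\phi)$ satisfy $\mu_j'=-(1+\mu_j^2)$. Let $c(t)\pm a_2(t)$ be the extreme ones, and let $a_1(t)=\min_j|\mu_j(t)-c(t)|$. Then $c(0)=0$, $c'(0)=-(1+\mu_{\max}^2)$ and $a_2'(0)=0$. By hypothesis $a_1$ is smooth near $0$, and $|a_1'(0)|=\mu_{\max}^2-\mu_{\min}^2>0$.

The number $\rho$ in \eqref{stat} is a smooth function of $(a_1,a_2,c)$ and is even in $c$. At $t=0$ it equals $\rho_{\rm AG}(\omega_0)$, with $\partial\rho/\partial c=0$ and $\partial\rho/\partial a_1<0$. Hence $d\rho/dt\ne0$ at $t=0$, and a small $t$ of the appropriate sign proves the claim.
\end{proof}

The next two theorems form the main result. The first gives the parameters and the factor, and the second shows that this factor is optimal.

\begin{theorem}\label{Tup}
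Let $\omega=\cot\phi>0$. With $d_k,t_k$ from \eqref{dk}, run the RR method with
\begin{equation}\label{par}
\zeta_0=\alpha_0=1,\qquad \zeta_{k+1}=\frac{i\,d_k}{|d_k|},\qquad\alpha_{k+1}=\frac{t_k}{|d_k|^2}\qquad(k\ge0).
\end{equation}
There are numbers $\varepsilon_m$, depending only on $E$, $\omega$ and $m$, such that for all $(W,T)\in\mathcal C(E)$ and all $b,u^{(0)}\in\CC^n$,
\[
\|u-u^{(m)}\|\le\varepsilon_m\|u-u^{(0)}\|\quad(m\ge1),\qquad\limsup_{m\to\infty}\varepsilon_m^{2/m}\le\rho_E(\phi).
\]
In particular, the choice $\omega_*=\cot\phi_*$, with $\phi_*$ from \eqref{phistar}, gives a factor at most $\rho_E^*$.
\end{theorem}
\begin{proof}
Let $f=\operatorname{Im}e^{(0)}$ and $h=(I+S^2)f$, which are real vectors. We claim that
\begin{equation}\label{errD}
e^{(k+1)}=iD_k(S)h\qquad(k\ge0).
\end{equation}
By \eqref{err}, $e^{(1)}=(S+iI)f=i(I+iS)^{-1}h$, which is the case $k=0$. If \eqref{errD} holds for $k$, then Lemma \ref{Lid} gives
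\[
\re\bigl(\overline{\zeta_{k+1}}(I+iS)e^{(k+1)}\bigr)=\frac{t_k}{|d_k|}P_k(S)h .
\]
Therefore $e^{(k+2)}=e^{(k+1)}-id_kP_k(S)h=iD_{k+1}(S)h$. This proves \eqref{errD}. By \eqref{calc} we may take $\varepsilon_m=\|(1+\mu^2)D_{m-1}\|_{E_\omega}$.

Let $F_k$ be the Fekete polynomials of $E_\omega$. The function $(1-F_k(\mu)/F_k(i))/(1+i\mu)$ is a polynomial of degree $k-1$, so it is orthogonal to $P_k$. Thus
\[
|d_k|=\Bigl|\int\frac{P_kF_k}{(1+i\mu)F_k(i)}\,d\sigma\Bigr|\le\frac{\|F_k\|_{E_\omega}}{|F_k(i)|}.
\]
Lemmas \ref{Lpot}(b) and \ref{Lrho} give $\limsup|d_k|^{2/k}\le\rho_E(\phi)<1$.

On an interval $J$, expansion in Legendre polynomials gives $\|P_k\|_J^2\le(k+1)^2|J|^{-1}\int_JP_k^2\,d\mu$. Hence $\|P_k\|_{E_\omega}\le C(k+1)$, with $C$ depending only on $E_\omega$. The series $\sum_jd_jP_j$, whose $L^2(\sigma)$ limit is $1/(1+i\mu)$, therefore converges uniformly on $E_\omega$. So $\|D_k\|_{E_\omega}\le C\sum_{j\ge k}(j+1)|d_j|$, and the bound on $\varepsilon_m$ follows.
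\end{proof}

By an \emph{algorithm} we mean a deterministic procedure that knows $E$, $n$ and $b$, and learns about $W,T$ only through two kinds of calls.
\begin{itemize}
\item A \emph{product} takes $x\in\R^n$ and returns $Wx$ and $Tx$.
\item A \emph{solve} takes $\phi\in\R$ and $y\in\R^n$. It returns $(\cos\phi\,W+\sin\phi\,T)^{-1}y$, or reports that this matrix is singular.
\end{itemize}
The inputs of each call, and the final output in $\CC^n$, may be arbitrary functions of the earlier replies. Solves with indefinite combinations are allowed.

\begin{theorem}\label{Tlow}
For all $m\ge1$ and $M\ge0$ there is an order $n$ with the following property. For every algorithm that makes at most $m$ solves and $M$ products, and every nonzero $b\in\R^n$, there is a pair of order $n$ in $\mathcal C(E)$ for which the output $u_{\rm out}$ satisfies
\[
\|u-u_{\rm out}\|\ge\tfrac13(\rho_E^*)^{m/2}\|u\| .
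\]
This remains true if each solve may treat two real right-hand sides at once with the same matrix.
\end{theorem}
\begin{proof}
We answer the calls from a diagonal model, and construct $W,T$ at the end.

\emph{The model.} Take $\lambda$ from Lemma \ref{Lhard}, with $n_0$ nodes and positive weights. Let $\mathcal R\cong\R^{n_0}$ be the algebra of real functions on the nodes, and let $s\in\mathcal R$ consist of the square roots of the weights. Put $L=3M+4m+3$ and $n=(L+1)n_0$. Split $\R^n=\mathcal R^{L+1}$ into blocks $0,\dots,L$, and let $\mathcal R$ act by multiplication on every block. Let $\hat W,\hat T$ be the actions of $\cos\theta,\sin\theta$, and put $\hat b=(s,s,0,\dots,0)$. Let $\Pi$ be the projection that sets block $0$ to zero.

We maintain subspaces $X,Y\subset\R^n$, injective linear maps $\Phi:X\to\R^n$ and $\Psi:Y\to\R^n$, and an integer $l$, with three properties.
\begin{itemize}
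\item[(A)] $(\Psi y)^T\Phi x=y^Tx$ for $x\in X$ and $y\in Y$.
\item[(B)] $\Phi X$ and $\Psi Y$ lie in an $\mathcal R$-invariant subspace $\mathcal V$, supported in blocks $0,\dots,l$, on which $\Pi$ is injective.
\item[(C)] After $k$ nonsingular solves with angles $\phi_1,\dots,\phi_k$, put $Q_k=\prod_{j\le k}2\cos(\theta-\phi_j)$. Then block $0$ of each vector of $\Phi X$ lies in $s\mathcal F_{k-1}/Q_k$, and block $0$ of each vector of $\Psi Y$ lies in $s\mathcal F_k/Q_k$.
\end{itemize}
Initially $X=\{0\}$, $Y=\R b$, $\Psi b=\hat b$, $\mathcal V=\mathcal R\hat b$ and $l=1$.

\emph{Inputs.} Suppose that a product has input $x\notin X$. Since $\Pi\Psi$ is injective, some $\hat x$ supported in blocks $1,\dots,l$ satisfies $(\Psi y)^T\hat x=y^Tx$ for all $y\in Y$. Change block $l+1$ of $\hat x$ to $s$. This preserves the equations and ensures $\hat x\notin\mathcal V$. Add $x$ to $X$, put $\Phi x=\hat x$, and replace $\mathcal V$ and $l$ by $\mathcal V+\mathcal R\hat x$ and $l+1$.

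Property (A) holds by construction, and (C) holds because block $0$ of $\hat x$ vanishes. For (B), suppose that $\Pi(v+f\hat x)=0$, with $v$ in the old $\mathcal V$ and $f\in\mathcal R$. The new block gives $fs=0$. So $f=0$, and then $v=0$. An input $y\notin Y$ of a solve is added to $Y$ in the same way, with the roles of $(X,\Phi)$ and $(Y,\Psi)$ exchanged.

\emph{Replies.} For a product with input $x$, let $\hat y$ be $\hat W\Phi x$ and then $\hat T\Phi x$. Both lie in $\mathcal V$. If $\hat y\in\Psi Y$, return $\Psi^{-1}\hat y$. Otherwise choose $y\notin Y$ with $y^Tx'=\hat y^T\Phi x'$ for all $x'\in X$. Return $y$, add it to $Y$, and put $\Psi y=\hat y$. Such a $y$ exists when $\dim X+\dim Y<n$, because the equations define an affine space of dimension $n-\dim X$.

For a solve, put $\hat H=\cos\phi\,\hat W+\sin\phi\,\hat T$, and report singularity if $\hat H$ is singular. Otherwise, for each right-hand side $y$, treat $\hat H^{-1}\Psi y\in\mathcal V$ as above with the roles exchanged. The reply is then a vector $x\in X$ with $\Phi x=\hat H^{-1}\Psi y$.

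These operations preserve injectivity, (A) and (B). They preserve (C) because a product multiplies block $0$ by $\cos\theta$ or $\sin\theta$, a solve divides it by $\cos(\theta-\phi_{k+1})$, and $\mathcal F_j/Q_k\subset\mathcal F_{j+1}/Q_{k+1}$.

When the algorithm stops, add the real and imaginary parts of $u_{\rm out}$ to $X$ as inputs. At all times $l\le M+2m+3\le L$ and $\dim X+\dim Y\le3M+4m+3<n$. So every step above is possible.

\emph{The pair.} Take $G$ from Lemma \ref{Lext}, and put $W=G^T\hat WG$ and $T=G^T\hat TG$. This pair lies in $\mathcal C(E)$. Since $G=\Phi$ on $X$ and $G^{-T}=\Psi$ on $Y$, every reply was correct for it. The algorithm therefore returns $u_{\rm out}$ on this pair.

We have $Gu=e^{-i\theta}\hat b$ and $1\le\cos\theta+\sin\theta\le\sqrt2$, so $\|u\|^2\le2\sqrt2$. By (C), block $0$ of $Gu_{\rm out}$ is $sN/Q$ with $N,Q$ as in Lemma \ref{Lhard}. (If there were fewer than $m$ nonsingular solves, multiply numerator and denominator by a power of $2\cos(\theta-\pi/4)$.) Block $0$ alone gives $\|u-u_{\rm out}\|^2\ge\frac12(\rho_E^*)^m$. As $4\sqrt2<9$, the theorem follows.
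\end{proof}

\begin{remark}
The RR method is an algorithm in this sense, so $\varepsilon_m^{2/m}\to\rho_E^*$ when $\omega=\omega_*$. In the worst case, one Cholesky factorization is thus asymptotically as good as any number of them. The last sentence of Theorem \ref{Tlow} covers methods that spend two real solves on each complex vector, such as those of \cite{SCSP,DSS} and their Krylov accelerations. Their worst-case factors are at least $(\rho_E^*)^{1/2}$. Solves with $\alpha I+W$, as in MHSS, are outside the model.
\end{remark}

We now turn to the second family of Section \ref{s1}. Fix $\omega$, and call a method \emph{even} if it has the following property. When $\widetilde p=0$ and $u^{(0)}=0$, the imaginary part of its iterate after $2k$ real solves lies in
\[
\operatorname{span}_\R\{h,S^2h,\dots,S^{2k-2}h\},\qquad h=\tW^{-1}\widetilde q .
\]

Every RR method with $\zeta_k\in\{1,i\}$ is even. Its steps are $x\leftarrow x+\alpha_k^{-1}(Sy-x)$ and $y\leftarrow y+\alpha_k^{-1}(h-Sx-y)$. After $j$ steps, $x$ and $y$ are therefore an odd and an even polynomial in $S$, of degree less than $j$, applied to $h$. This covers SSTS, PSBTS, PGSOR and AGSOR, also with step-dependent relaxation parameters.

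The PRESB iteration is even with $\omega=1$. Its preconditioner, the second matrix below, satisfies
\[
\begin{bmatrix}I&I\\-I&I\end{bmatrix}\begin{bmatrix}W&-T\\T&W+2T\end{bmatrix}
=\begin{bmatrix}\tW&O\\\tT&2\tW\end{bmatrix}\begin{bmatrix}I&I\\O&I\end{bmatrix},
\]
so one iteration, with two solves, gives $y\leftarrow y+\frac12(h-(I+S^2)y)$. Chebyshev and GMRES acceleration of the real system form real linear combinations of the iterates of a stationary method. They therefore preserve evenness.

\begin{theorem}\label{Tcomp}
Put $\rho_{\rm ev}(\omega)=\exp(-2g_{E_\omega\cup(-E_\omega)}(i))$. In \eqref{known}, let $\mu_{\min}$ and $\mu_{\max}$ now be the extreme values of $|\mu|$ on $E_\omega$.
\begin{itemize}
\item[(i)] For every $\omega>0$ and $k\ge1$, there are a pair in $\mathcal C(E)$ and a nonzero $b$ on which every even method, started from zero, has error at least $(1+\mu_{\max}^2)^{-1/2}\rho_{\rm ev}(\omega)^k\|u\|$ after $2k$ solves.
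\item[(ii)] For every $\omega=\cot\phi>0$,
\[
\rho_E^*\le\rho_E(\phi)\le\rho_{\rm ev}(\omega)\le\rho_{\rm AG}(\omega)<\rho_{\rm SSTS}(\omega).
\]
The second inequality is strict unless $E$ is symmetric about $\phi$.
\item[(iii)] For every $\epsilon\in(0,1)$ there is a set $E$ such that $\rho_E^*\le\rho_E(\pi/4)\le\rho_{\rm ev}(\omega)^{2-\epsilon}$ for all $\omega>0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $K=\{\mu^2:\mu\in E_\omega\}$. By Lemma \ref{Lpot}(c), $\rho_{\rm ev}=e^{-g_K(-1)}$. Give the real polynomials of degree at most $k$ the norm $\|\cdot\|_K$. By Lemma \ref{Lpot}(b), evaluation at $-1$ has norm at most $\rho_{\rm ev}^{-k}$. The dual unit ball of this finite-dimensional space is the convex hull of the evaluations at points of $K$ and their negatives. Hence there are finitely many $\mu_j\in E_\omega$ and $c_j\in\R$ with
\[
R(-1)=\sum_jc_jR(\mu_j^2)\quad(\deg R\le k),\qquad\sum_j|c_j|\le\rho_{\rm ev}^{-k}.
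\]
Take the diagonal pair in $\mathcal C(E)$ with $W+T=I$ and $S=\operatorname{diag}(\mu_j)$. Let $y_j=(|c_j|/\sum_l|c_l|)^{1/2}$, and choose $b$ so that $u=(S+iI)y$. Then $\widetilde p=0$, $h=(I+S^2)y$ and $\|u\|^2\le1+\mu_{\max}^2$. The imaginary part of the error of an even method is $R(S^2)y$, where $\deg R\le k$ and $R(-1)=1$. By the Cauchy--Schwarz inequality,
$\|R(S^2)y\|\ge\sum_jy_j^2|R(\mu_j^2)|\ge\rho_{\rm ev}^k$.

(ii) Let $K\subsetneq K'$ be real sets as in Lemma \ref{Lpot}. The function $g_K-g_{K'}$ is continuous on the Riemann sphere and harmonic off $K'$. On $K'$ it is nonnegative and not identically zero. The maximum principle gives $g_K(i)>g_{K'}(i)$. Apply this to
\[
E_\omega\subset E_\omega\cup(-E_\omega)\subset\{\mu\in\R:\mu_{\min}\le|\mu|\le\mu_{\max}\}.
\]
For the last set, $e^{-2g(i)}=\rho_{\rm AG}(\omega)$ by Lemma \ref{Lpot}(c). The first inclusion is an equality exactly when $E$ is symmetric about $\phi$. The two outer inequalities follow from Lemma \ref{Lrho} and \eqref{double}.

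(iii) We first estimate the Green function of short intervals. Fix $r\ge1$ and $\gamma,B>0$. Let $s_1,\dots,s_r\in[-B,B]$ have mutual distances at least $\gamma$, and let $K_\delta=\bigcup_j[s_j-\delta,s_j+\delta]$. Then, uniformly in the $s_j$,
\begin{equation}\label{cluster}
g_{K_\delta}(i)=r^{-1}\log(1/\delta)+O(1)\qquad(\delta\to0).
\end{equation}
To see this, put $P(\mu)=\prod_j(\mu-s_j)$. It changes sign at each $s_j$. For $|\mu-s_j|\le\gamma/2$ we have $C_1|\mu-s_j|\le|P(\mu)|\le C_2|\mu-s_j|$, with $C_1,C_2>0$ depending only on $r,\gamma,B$. Counting roots by the intermediate value theorem gives, for small $\delta$,
\[
P^{-1}([-C_1\delta,C_1\delta])\subset K_\delta\subset P^{-1}([-C_2\delta,C_2\delta])\subset\R .
\]
Since $1\le|P(i)|\le(1+B)^r$, Lemma \ref{Lpot}(c) and the monotonicity shown in (ii) give \eqref{cluster}.

Now fix an integer $J>2/\epsilon$. Let $\xi_j=2^{-j}$ and $E=\bigcup_{j=1}^J[\xi_j-\delta,\xi_j+\delta]$. The sums $\xi_j+\xi_l$, $j\le l$, are distinct. Let $3\gamma$ be their smallest mutual distance; the $\xi_j$ are then also $3\gamma$-separated. For any $\phi$, at most one pair $j\le l$ has $|\xi_j+\xi_l-2\phi|<\gamma$. After deleting two of the $2J$ points $\pm(\xi_j-\phi)$, the remaining ones are therefore $\gamma$-separated.

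The tangent does not decrease distances. For small $\delta$, the sets $E_\omega$ are bounded uniformly in $\omega$, because $E$ stays away from $0$ and $\pi/2$. So $E_\omega\cup(-E_\omega)$ contains a set $K_\delta$ with $r=2J-2$. On the other hand, for $\omega=1$ the set $E_\omega$ lies in a set $K_{2\delta}$ with $r=J$. By \eqref{cluster}, uniformly in $\omega$,
\[
-\log\rho_{\rm ev}(\omega)\le\frac{\log(1/\delta)}{J-1}+O(1),\qquad
-\log\rho_E(\pi/4)\ge\frac{2\log(1/\delta)}{J}-O(1).
\]
Since $2(J-1)/J>2-\epsilon$, a sufficiently small $\delta$ proves (iii).
\end{proof}

The parameters \eqref{par} require knowledge of $E$. For a given $\omega$, a Galerkin version reaches the same factor without it. Make the first RR step with $\zeta_0=\alpha_0=1$. By \eqref{errD}, $r^{(1)}=i\tW h$ with a real vector $h$. Put $\mathcal K_k=\operatorname{span}_\CC\{h,Sh,\dots,S^{k-1}h\}$.

\begin{corollary}\label{Cfree}
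For $m\ge2$ there is a unique $\check u^{(m)}\in u^{(1)}+\mathcal K_{m-1}$ whose residual is orthogonal to $\mathcal K_{m-1}$. It can be computed with at most $m$ real solves in total. With $\Omega=\max\{\omega,1/\omega\}$, for every $E$ that contains the angles of the pair,
\[
\|u-\check u^{(m)}\|\le\sqrt{\Omega(1+\Omega^2)}\;\varepsilon_m\|u-u^{(0)}\|,
\]
where $\varepsilon_m$ is as in Theorem \ref{Tup}. In particular, with $\omega=1$ the gain in Theorem \ref{Tcomp}(iii) needs no spectral information.
\end{corollary}
\begin{proof}
We may assume $h\ne0$. The matrix $S$ is real and self-adjoint in the $\tW$ inner product. With at most $m-1$ solves, including the one for $h$, the Lanczos process gives a real $\tW$-orthonormal basis $U$ of $\mathcal K_{m-1}$. The Galerkin matrix $I+iU^T\tT U$ is nonsingular.

Let $\check e=u-\check u^{(m)}$. By \eqref{errD}, the RR error satisfies $e^{(m)}-\check e\in\mathcal K_{m-1}$. Since $\operatorname{sp}(S)\subset[-1/\omega,\omega]$,
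\[
\|\check e\|_{\tW}^2=\re(\check e^*\tA\check e)=\re\bigl((e^{(m)})^*\tA\check e\bigr)\le\sqrt{1+\Omega^2}\,\|e^{(m)}\|_{\tW}\|\check e\|_{\tW}.
\]
Now use $\min\{1,\omega\}\|v\|^2\le\|v\|_{\tW}^2\le\max\{1,\omega\}\|v\|^2$ and Theorem \ref{Tup}.
\end{proof}

\section{Examples}\label{s4}
The numbers in this section are evaluations of the formulas above, not results of computer experiments.

\begin{example}\label{E1}
Let the generalized eigenvalues $\tan\theta_j$ lie in $[0,\frac12]\cup[8,\infty]$, and let the four endpoints occur. Then $\omega_0=1$ and $E_1=[-1,-\frac13]\cup[\frac79,1]$, so $\mu_{\min}=\frac13$ and $\mu_{\max}=1$. Here $\rho_{\rm ev}(1)=\rho_{\rm AG}(1)$. In the worst case, Krylov acceleration at $\omega=1$ therefore gains nothing over AGSOR.

For $\omega=2$ we get $E_2=[-\frac12,0]\cup[\frac32,2]$. Theorem \ref{Tstat} applies with $c=a_1=\frac34$ and $a_2=\frac54$. It gives $\psi\approx1.171$, with $\alpha_k$ alternating between about $1.034$ and $1.742$. Table \ref{tab} compares the factors. The last entry equals $\rho_E(\phi)$ at $\omega=2$ by Lemma \ref{Lpot}(c), so it is an upper bound for $\rho_E^*$.
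\end{example}

\begin{table}[ht]
\centering
\caption{Convergence factors per two real solves for Example \ref{E1}}\label{tab}
\begin{tabular}{lcl}
\hline
Method&$\omega$&Factor\\\hline
SSTS, optimal parameters&1&$2/7\approx0.2857$\\
PGSOR, optimal parameters&1&$3-2\sqrt2\approx0.1716$\\
AGSOR, optimal parameters&1&$(3-\sqrt5)/(3+\sqrt5)\approx0.1459$\\
Stationary RR&2&$\bigl|\sqrt{1+3i/2}+\sqrt{2+3i/2}\bigr|^{-2}\approx0.1178$\\\hline
\end{tabular}
\end{table}

\begin{example}
Let $E$ be an interval of length $\Delta$. By symmetry $\phi_*$ is its midpoint, and $E_{\omega_*}=[-\tan\frac\Delta2,\tan\frac\Delta2]$. Lemma \ref{Lpot}(c) gives $\rho_E^*=\tan^2(\Delta/4)$, the optimal PGSOR factor. Taking $E=[0,\pi/2]$ shows that no algorithm covered by Theorem \ref{Tlow} improves the constant $3-2\sqrt2$ of \cite{PGSOR} over all systems \eqref{sys}.
\end{example}

\section{Conclusion}\label{s5}
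Relaxing $x$ and $y$ in turn treats the eigenvalues $\mu$ and $-\mu$ of $S$ alike. Rotating the direction of relaxation removes this restriction without extra solves or products. For angles in a finite union $E$ of intervals, the parameters \eqref{phistar} and \eqref{par} give the factor $\rho_E^*$. This is the best worst-case asymptotic factor of any deterministic algorithm based on products and real solves with the pencil. It improves the optimal SSTS factor for every such $E$, and the factor of every even method when $E$ is not symmetric. Inexact solves, rounding errors and randomized algorithms have not been treated here.

\end{document}
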